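\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ee}{\mathrm{e}}

\title{\bf Linear-Quadratic Mean Field Games with Common Noise:\\ Horizon-Uniform Nash Bounds by an Observer Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper studies the $N$-agent linear-quadratic game of Cong, Shi and Wang. The state, the control and the state average enter the drift and both diffusion terms, and each agent observes its own state, its own noise and the common noise. Those authors obtained an $O(N^{-1/2})$-Nash equilibrium on a fixed horizon. We assume that their two Riccati equations have bounded, nondegenerate solutions which stabilize the individual and the mean dynamics; on a fixed finite horizon, stability is automatic. We replace the mean field process in their strategies by an observer of the state average. Then no coalition of $k\le\delta N$ fully informed agents can gain more than $c\cD(1/N+k^2/N^2)$ per member while the others keep their strategies. Here $\cD$ is the squared size of the initial state and the inhomogeneous terms. The constants $c,\delta$ depend only on the bounds in the assumptions and not on the horizon, which may be infinite. The term $1/N$ disappears when the coupling is uniformly injective. We also show that the original strategies can have infinite cost under the hypotheses of the infinite-horizon theorem stated for them. One scalar example shows that our order is optimal in $N$, $k$ and the horizon $T$. In another, Lipschitz strategies that ignore the individual noise and satisfy a moment bound have least Nash error of order $T/\log N$ for $c\log N\le T\le N/\log^4N$, whereas ours have error $O(T/N^2)$.

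\vspace{2mm}
\noindent{\bf Keywords:}\quad Mean field games, common noise, $\epsilon$-Nash equilibrium, observer, infinite horizon, coalition

\section{Introduction}

{\it Mean field games} (MFGs) describe competition among many small agents who interact through an aggregate. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}; see \cite{CD} for a general account. Its use in decentralized control rests on the fact that strategies computed from the limit model form an $\epsilon$-Nash equilibrium of the $N$-agent game. One therefore wants to know how small $\epsilon$ is, and for how long it stays small.

In the {\it linear-quadratic} (LQ) setting, the strategies are obtained by the fixed-point approach \cite{HCM} or by the direct approach \cite{HZ}, \cite{SS}, and the usual estimate is $\epsilon=O(N^{-1/2})$. Cong, Shi and Wang \cite[Theorem 3.2]{CSW} give this estimate on a fixed horizon for a model in which the state, the control and the state average enter the drift, the individual noise and the common noise. They state it without proof for the infinite horizon \cite[Theorem 3.3]{CSW}. The closest result on the rate is due to Huang and Yang \cite{HY}. They obtain $\epsilon=O(1/N)$ on a fixed horizon when the noises depend on the controls but not on the states.

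Long horizons cause a difficulty when the state average enters the dynamics. The usual strategies refer to a mean field process computed from the model, so they need not correct the finite-population error. For social control, Wang and Zhang \cite{WZ} (see also \cite{WZZ}) assume that this error obeys a stable equation, and they show that their control laws require it. Arabneydi et al.\ \cite{AAM} find exact equilibria when the average is shared, and they add a stability condition on the infinite horizon when it is not. Redaelli \cite{Red} proves uniform-in-time estimates for centralized LQ Nash systems under strong displacement monotonicity. It is known that an instability can destroy a mean field approximation after a time of order $\log N$ \cite{HN}. Estimation of the mean field from an agent's own observations has been used for other purposes in \cite{FC} and \cite{JWYZ}.

In this paper, we keep the model, the information structure and the two Riccati equations of \cite{CSW}, and we change the strategies. An agent who sees its own state and noises can recover the coupling terms in its own equation. These terms need not determine the state average. However, they are the only possible source of instability in the error, and an observer driven by them removes it.

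Our contributions are the following.

$\bullet$ Suppose that the Riccati solutions are bounded, nondegenerate and stabilizing, in the sense of (A4) and (A5) below. Then the average gain of a coalition of $k\le\delta N$ agents is at most $c\cD(1/N+k^2/N^2)$, with $\cD$ as in (\ref{D}) and with $c,\delta$ independent of $T\in(0,\infty]$. For uniformly injective coupling the bound is $c\cD k^2/N^2$ (Theorems \ref{main} and \ref{infinite}). We assume no monotonicity, no weak coupling and no stability of the finite-population error. For $k=1$ and fixed $T$, this improves the rate of \cite{CSW} to $O(1/N)$, or $O(1/N^2)$, without their convexity assumption.

$\bullet$ We show that \cite[Theorem 3.3]{CSW} needs an additional hypothesis, and we supply one (Proposition \ref{old} and Example \ref{counter}). The new strategies do not need it.

$\bullet$ In a scalar model, every decentralized profile has error at least $cT(1/N+k^2/N^2)$ for $T\ge1$ and large $N$ (Theorem \ref{sharp}). Thus the general bound has the optimal order.

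$\bullet$ In another scalar model, we consider all Lipschitz strategies that use only the own state and the common noise, as those of \cite{CSW} and \cite{HY} do. Under a moment bound, and for $c\log N\le T\le N/\log^4N$, their least Nash error has order $T/\log N$ (Theorem \ref{barrier}). So our bound cannot be reached within this class.

Section 2 formulates the problem. Section 3 treats the finite and the infinite horizon. Section 4 contains the scalar examples, and Section 5 concludes.

We write $|\cdot|$ for the Euclidean and the operator norm, and $|y|_Q^2=y^\top Qy$. For a process $a$, put
\[
\|a\|^2=\E\int_0^T|a(t)|^2dt,\qquad \|a\|_*^2=\|a\|^2+\sup_t\E|a(t)|^2 .
\]
For a family $(a_j)$ and a set $\cK$ of agents, put $a^{(N)}=\frac1N\sum_{j=1}^Na_j$ and $\|a\|_\cK^2=\frac1{|\cK|}\sum_{j\in\cK}\|a_j\|^2$. The positive constants $c,c'$ may change from line to line. In Section 3 they depend only on the number $M$ in the assumptions, and in Section 4 only on the parameter $G$.

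\section{Problem formulation}

Let $T\in(0,\infty]$. The state $x_i\in\mathbb R^n$ of agent $i$, $1\le i\le N$, satisfies
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&\big[Ax_i+Bu_i+Gx^{(N)}+f\big]dt+\big[Cx_i+Du_i+Fx^{(N)}+\sigma\big]dW_i\\
&+\big[C_0x_i+D_0u_i+F_0x^{(N)}+\sigma_0\big]dW_0,\qquad x_i(0)=\xi_i ,
\end{aligned}
\end{equation}
where $u_i\in\mathbb R^d$ is the control. We denote the three brackets by $\alpha_i$, $\Sigma_i$ and $\Sigma_i^0$, and we abbreviate $z=x^{(N)}$. The cost of agent $i$ is
\begin{equation}\label{cost}
J_i=\E\Big\{\int_0^T\big[|x_i-\Gamma z-\eta|_Q^2+|u_i|_R^2\big]dt+|x_i(T)-\Gamma_0z(T)-\eta_0|_H^2\Big\}.
\end{equation}
Terminal terms and terminal conditions are omitted when $T=\infty$. Let $\mathcal F_t$ be the augmented filtration of all initial states and noises, and let $\mathcal F_t^0$ be that of $W_0$. Fix $M\ge1$.

\medskip
\noindent{\bf (A1)} The $\xi_i$ are i.i.d.\ and square integrable, with mean $\bar\xi$.

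\noindent{\bf (A2)} $W_0,\dots,W_N$ are independent scalar Brownian motions, independent of $(\xi_i)$.

\noindent{\bf (A3)} The matrix coefficients are deterministic, measurable in $t$ and bounded by $M$. The weights $Q,R,H$ are symmetric and may be indefinite. The processes $f,\sigma,\sigma_0,\eta$ are $\mathcal F^0$-progressive and square integrable, and $\eta_0$ is $\mathcal F_T^0$-measurable and square integrable.
\medskip

As in \cite{CSW}, agent $i$ knows $\{x_i(s),W_i(s),W_0(s):s\le t\}$ at time $t$. A {\it decentralized strategy} is a rule $\gamma_i$ that computes $u_i(t)$ from these observations. We consider only profiles $\gamma=(\gamma_1,\dots,\gamma_N)$ whose closed-loop equations have a pathwise unique strong solution, also when some agents replace their rules by given control processes.

A coalition $\cK$ deviates by choosing $\mathcal F$-progressive controls $u_j'$, $j\in\cK$, so its members are fully informed. The deviation is {\it admissible} if $\|u_j'\|+\|x_j'\|<\infty$ for all $j\in\cK$.

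\begin{mydef}
The error of $\gamma$ against coalitions of size at most $k$ is
\[
\epsilon_{N,k}(\gamma)=\sup\frac1{|\cK|}\sum_{j\in\cK}\big[J_j(\gamma)-J_j(u'_\cK,\gamma_{-\cK})\big].
\]
The supremum is over $1\le|\cK|\le k$ and all admissible deviations, and the other agents keep their rules. If the other agents keep their control processes instead, as in the proof of \cite[Theorem 3.2]{CSW}, we write $\epsilon^{\rm ol}_{N,k}(\gamma)$.
\end{mydef}

Thus $\gamma$ is an $\epsilon$-Nash equilibrium when $\epsilon_{N,1}(\gamma)\le\epsilon$. We study the following problem.

\medskip
\noindent{\bf (PU)}: Find a decentralized profile $\gamma$ and a bound for $\epsilon_{N,k}(\gamma)$ whose constants do not depend on $T$.

\section{Main results}

We first solve {\bf (PU)} for finite $T$ and then pass to $T=\infty$.

\subsection{The finite-horizon problem}

Given $(P,\Pi,\varphi,\psi)$, denote
\begin{gather*}
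\Upsilon=R+D^\top PD+D_0^\top PD_0,\qquad \Phi=B^\top P+D^\top PC+D_0^\top PC_0,\qquad \Lambda=-\Upsilon^{-1}\Phi,\\
\bar\Upsilon=R+D^\top PD+D_0^\top\Pi D_0,\qquad \bar\Phi^\top=\Pi B+C^\top PD+C_0^\top\Pi D_0,\\
\bar\Lambda=-\bar\Upsilon^{-1}\big[B^\top\Pi+D^\top P(C+F)+D_0^\top\Pi(C_0+F_0)\big],\qquad \Xi=\bar\Lambda-\Lambda,\\
\theta=-\bar\Upsilon^{-1}\big[B^\top\varphi+D^\top P\sigma+D_0^\top(\psi+\Pi\sigma_0)\big],\qquad K=\Pi-P .
\end{gather*}
In terms of $\Pi=P+K$, the equations derived in \cite{CSW} are
\begin{gather}
\dot P+PA+A^\top P+C^\top PC+C_0^\top PC_0+Q+\Phi^\top\Lambda=0,\label{P}\\
\dot\Pi+\Pi(A+G)+A^\top\Pi+C^\top P(C+F)+C_0^\top\Pi(C_0+F_0)+Q(I-\Gamma)+\bar\Phi^\top\bar\Lambda=0,\label{Pi}\\
d\varphi=-\big[A^\top\varphi+C^\top P\sigma+C_0^\top(\psi+\Pi\sigma_0)+\Pi f-Q\eta+\bar\Phi^\top\theta\big]dt+\psi\,dW_0,\label{phi}
\end{gather}
with $P(T)=H$, $\Pi(T)=H(I-\Gamma_0)$ and $\varphi(T)=-H\eta_0$.

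\begin{mydef}
A triple $[\mathsf A,\mathsf C,\mathsf C_0]$ of matrix functions is {\it $M$-stable} if there is an absolutely continuous symmetric $S(t)$ with $I\le S\le MI$ and
\[
\dot S+S\mathsf A+\mathsf A^\top S+\mathsf C^\top S\mathsf C+\mathsf C_0^\top S\mathsf C_0\le-I\quad\text{a.e.}
\]
\end{mydef}

The same $S$ then works for $[\mathsf A,0,\mathsf C_0]$. Put
\begin{gather*}
A_\Lambda=A+B\Lambda,\qquad C_\Lambda=C+D\Lambda,\qquad C_{0\Lambda}=C_0+D_0\Lambda,\\
\bar A=A+G+B\bar\Lambda,\qquad \bar C_0=C_0+F_0+D_0\bar\Lambda .
\end{gather*}

\noindent{\bf (A4)} Equations (\ref{P})--(\ref{phi}) have a solution with $P$ symmetric, with $(\varphi,\psi)$ $\mathcal F^0$-progressive and square integrable, and with $|P|,|\Pi|,|\bar\Upsilon^{-1}|\le M$ and $\Upsilon\ge M^{-1}I$.

\noindent{\bf (A5)} The triples $[A_\Lambda,C_\Lambda,C_{0\Lambda}]$ and $[\bar A,0,\bar C_0]$ are $M$-stable.
\medskip

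We measure the size of the data by
\begin{equation}\label{D}
\cD=\E|\xi_1|^2+\E|\eta_0|^2+\|f\|^2+\|\sigma\|^2+\|\sigma_0\|^2+\|\eta\|^2+\|\varphi\|^2+\|\psi\|^2 .
\end{equation}

\begin{Remark}\label{auto}
(a) Assumption (A4) follows from the Riccati assumption of \cite{CSW} when the positivity of $\Upsilon$ and $\bar\Upsilon$ required there is uniform in $t$. This is always so for continuous coefficients.

(b) For fixed $T<\infty$, every bounded triple is $M$-stable for some $M$: take $S=\ee^{a(T-t)}I$ with $a$ large. So (A5) is then no restriction.

(c) Let the coefficients be constant. Suppose that $P$ and $\Pi$, as functions of $T-t\in[0,\infty)$, satisfy the bounds in (A4) and converge to limits for which both triples are mean-square stable. Then one $M$ serves in (A5) for all $T$. Indeed, let $S_\infty\ge I$ satisfy the limiting Lyapunov inequality with right side $-2I$, and take $S=\ee^{a\min(T-t,t_1)}S_\infty$ with $t_1$ and $a$ large.
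\end{Remark}

The profile $\hat\gamma$ of \cite{CSW} is $u_i=\Lambda x_i+\Xi\bar x+\theta$, where
\begin{equation}\label{barx}
d\bar x=[\bar A\bar x+B\theta+f]dt+[\bar C_0\bar x+D_0\theta+\sigma_0]dW_0,\qquad\bar x(0)=\bar\xi .
\end{equation}
Let $L=(G^\top,F^\top,F_0^\top)^\top$ be the stacked coupling matrix, and let $S$ belong to the first triple in (A5). We define the profile $\gamma^*$ by
\begin{equation}\label{strategy}
u_i=\Lambda x_i+\Xi m+\theta,\qquad i=1,\dots,N,
\end{equation}
where $m(0)=\bar\xi$ and
\begin{equation}\label{observer}
\begin{aligned}
dm={}&\big[Am+B(\bar\Lambda m+\theta)+Gz+f+NS^{-1}L^\top(Lz-Lm)\big]dt\\
&+\big[C_0m+D_0(\bar\Lambda m+\theta)+F_0z+\sigma_0\big]dW_0 .
\end{aligned}
\end{equation}
This is an observer in the sense of Luenberger \cite{Lue}, with a gain of the form used for high-gain observers \cite{GHO}.

\begin{mypro}
The profile $\gamma^*$ is decentralized. All agents who follow it compute the same process $m$, whatever the other agents do.
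\end{mypro}
\begin{proof}
We have $\int_0^t\Sigma_i\,ds=\langle x_i,W_i\rangle_t$, $\int_0^t\Sigma_i^0ds=\langle x_i,W_0\rangle_t$ and
\[
\int_0^t\alpha_i\,ds=x_i(t)-x_i(0)-\int_0^t\Sigma_i\,dW_i-\int_0^t\Sigma_i^0dW_0 .
\]
By taking left derivatives, agent $i$ recovers $\Sigma_i,\Sigma_i^0,\alpha_i$ from its past observations for a.e.\ $t$. Equation (\ref{observer}) involves $z$ only through
\[
Gz=\alpha_i-Ax_i-Bu_i-f,\quad Fz=\Sigma_i-Cx_i-Du_i-\sigma,\quad F_0z=\Sigma_i^0-C_0x_i-D_0u_i-\sigma_0 .
\]
Substitute these expressions and (\ref{strategy}) into (\ref{observer}). The result is a linear SDE for agent $i$'s copy of $m$, with bounded coefficients and observed inputs. Its unique solution is adapted to the observations, and this defines $\gamma_i^*$.

The three identities hold whatever the other agents do. Hence all copies solve (\ref{observer}) and coincide. The closed loop is a linear SDE for $(x_1,\dots,x_N,m)$, so it has a unique strong solution.
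\end{proof}

We need three estimates. The first is the usual Lyapunov estimate.

\begin{mylem}\label{lyap}
Let $[\mathsf A,\mathsf C,\mathsf C_0]$ be $M$-stable with matrix $S$, let $|\mathsf C|,|\mathsf C_0|\le c$, and let $\ell\ge0$ and $j\ge1$. If
\[
dX=\big[(\mathsf A-\ell S^{-1}L^\top L)X+a\big]dt+\mathsf CX\,dW_j+\mathsf C_0X\,dW_0+\sum_{l=0}^Nb_l\,dW_l ,
\]
then $\|X\|_*^2+\ell\|LX\|^2\le c\big(\E|X(0)|^2+\|a\|^2+\sum_l\|b_l\|^2\big)$.
\end{mylem}
\begin{proof}
The drift of $X^\top SX$ is at most
\[
-|X|^2-2\ell|LX|^2+2X^\top\big(Sa+\mathsf C^\top Sb_j+\mathsf C_0^\top Sb_0\big)+M\sum_l|b_l|^2 .
\]
Apply Young's inequality, integrate and take expectations.
\end{proof}

The second estimate bounds the closed loop and the influence of a coalition on it.

\begin{mylem}\label{loop}
Let $u_j=\Lambda x_j+\Xi m+\theta+w_j$, where $m$ solves (\ref{observer}), the $w_j$ are progressive and square integrable, and $w_j=0$ outside a set $\cK$ of at most $k$ agents. Put $e=z-m$ and $\varpi=\frac kN\|w\|_\cK$. For $N\ge N_0(M)$,
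\begin{gather*}
\|e\|_*^2+N\|Le\|^2\le c\Big(\frac\cD N+\varpi^2\Big),\\
\|z\|_*^2\le c(\cD+\varpi^2),\qquad \|x_j\|_*^2\le c\big(\cD+\varpi^2+\|w_j\|^2\big).
\end{gather*}
The differences between these processes and those for $w=0$ satisfy the same bounds with $\cD=0$.
\end{mylem}
\begin{proof}
Averaging (\ref{state}) and subtracting (\ref{observer}), we obtain
\begin{align*}
de={}&\big[(A_\Lambda-NS^{-1}L^\top L)e+Bw^{(N)}\big]dt+\big[C_{0\Lambda}e+D_0w^{(N)}\big]dW_0+\frac1N\sum_j\Sigma_jdW_j,\\
dz={}&\big[\bar Az+B(\theta-\Xi e+w^{(N)})+f\big]dt\\
&+\big[\bar C_0z+D_0(\theta-\Xi e+w^{(N)})+\sigma_0\big]dW_0+\frac1N\sum_j\Sigma_jdW_j .
\end{align*}
The terms $Gz$ and $F_0z$ have cancelled in the first equation. The state $x_j$ is governed by $[A_\Lambda,C_\Lambda,C_{0\Lambda}]$, with inputs that are linear in $z,e,w_j$ and the data.

Put $s^2=N^{-2}\sum_j\|\Sigma_j\|^2$. We have $\|\theta\|^2\le c\cD$, $\E|e(0)|^2\le\cD/N$ and $\|w^{(N)}\|\le\varpi$. Three applications of Lemma \ref{lyap} give
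\begin{align}
\|e\|_*^2+N\|Le\|^2&\le c(\cD/N+\varpi^2+s^2),\notag\\
\|z\|_*^2&\le c(\cD+\|e\|^2+\varpi^2+s^2),\label{zest}\\
\|x_j\|_*^2+\|\Sigma_j\|^2&\le c(\cD+\|z\|^2+\|e\|^2+\|w_j\|^2).\label{xest}
\end{align}
Since $N^{-2}\sum_j\|w_j\|^2\le\varpi^2$, these imply $s^2\le c(\cD+s^2)/N+c\varpi^2$. The number $s$ is finite because $T<\infty$. Hence $s^2\le c(\cD/N+\varpi^2)$ for large $N$, and the bounds follow. The differences solve the same linear equations with zero data.
\end{proof}

The third estimate applies to any profile. It shows that the gain from a deviation is quadratic in the distance from the feedback $\Lambda x_j+\Xi z+\theta$.

\begin{mylem}\label{gap}
Let $(x_j,u_j)$ and $(x_j',u_j')$, $1\le j\le N$, be two solutions of (\ref{state}) with square integrable controls and with costs $J_j$ and $J_j'$. Mark differences by a tilde, so that $\tilde x_j=x_j'-x_j$. Put
\[
\rho_j=u_j-\Lambda x_j-\Xi z-\theta,\qquad v_j=\tilde u_j-\Lambda\tilde x_j,\qquad\mathcal E=\cD+\max_j\big(\|x_j\|_*^2+\|u_j\|^2\big).
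\]
There is $\iota_0=\iota_0(M)>0$ such that, if $\|\tilde z\|_*\le\iota\|v\|_\cK$ with $\iota\le\iota_0$, then
\[
\frac1{|\cK|}\sum_{j\in\cK}(J_j-J_j')\le c\Big[\max_l\|\rho_l\|^2+\big(\iota^2+N^{-2}\big)\mathcal E\Big].
\]
\end{mylem}
\begin{proof}
By Lemma \ref{lyap},
\begin{equation}\label{tildex}
\|\tilde x_j\|_*+\|\tilde u_j\|+\|\tilde\Sigma_j\|\le c(\|v_j\|+\|\tilde z\|).
\end{equation}
Write $J_j'-J_j=\mathcal Q_j+2\mathcal I_j$, where $\mathcal Q_j$ is quadratic and $\mathcal I_j$ is linear in the differences. Apply It\^o's formula to $\tilde x_j^\top P\tilde x_j$ and use (\ref{P}). The terms of $\mathcal Q_j$ without $\tilde z$ add up to $\E\int_0^T|v_j|_\Upsilon^2dt$. Therefore
\begin{equation}\label{Q}
\mathcal Q_j\ge M^{-1}\|v_j\|^2-c\|\tilde z\|_*\big(\|v_j\|+\|\tilde z\|_*\big).
\end{equation}

For the linear part, put
\[
p_j=Px_j+Kz+\varphi,\qquad q_j=P\Sigma_j^0+K\Sigma^{0,(N)}+\psi,\qquad y_j=x_j-\Gamma z-\eta .
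\]
Then $p_j(T)=H(x_j(T)-\Gamma_0z(T)-\eta_0)$. The coefficients of $dW_j$ and $dW_0$ in $dp_j$ are $(P+K/N)\Sigma_j$ and $q_j$. If $\mu_j$ denotes the drift of $p_j$, then
\begin{align*}
\mu_j+A^\top p_j+C^\top P\Sigma_j+C_0^\top q_j+Qy_j&=\Phi^\top(\rho_j-\rho^{(N)})+\bar\Phi^\top\rho^{(N)}=:\rho_j^1,\\
Ru_j+B^\top p_j+D^\top P\Sigma_j+D_0^\top q_j&=\Upsilon(\rho_j-\rho^{(N)})+\bar\Upsilon\rho^{(N)}=:\rho_j^2 .
\end{align*}
To check these identities, split them into their averages over $j$ and the remainders. The averages follow from (\ref{Pi}) and (\ref{phi}), since $p^{(N)}=\Pi z+\varphi$ and $u^{(N)}=\bar\Lambda z+\theta+\rho^{(N)}$. The remainders follow from (\ref{P}), since $p_j-p^{(N)}=P(x_j-z)$ and $u_j-u^{(N)}=\Lambda(x_j-z)+\rho_j-\rho^{(N)}$.

It\^o's formula for $\tilde x_j^\top p_j$ now gives
\begin{align*}
\mathcal I_j={}&\E\int_0^T\Big[\tilde x_j^\top\rho_j^1+\tilde u_j^\top\rho_j^2+\frac1N\tilde\Sigma_j^\top K\Sigma_j\Big]dt-\E\big[\tilde z(T)^\top\Gamma_0^\top p_j(T)\big]\\
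&+\E\int_0^T\tilde z^\top\big(G^\top p_j+F^\top P\Sigma_j+F_0^\top q_j-\Gamma^\top Qy_j\big)dt .
\end{align*}
By (\ref{tildex}),
\[
|\mathcal I_j|\le c(\|v_j\|+\|\tilde z\|)\Big(\max_l\|\rho_l\|+\frac{\sqrt{\mathcal E}}N\Big)+c\|\tilde z\|_*\sqrt{\mathcal E}.
\]
Average this bound and (\ref{Q}) over $\cK$. For small $\iota_0$, the average of $J_j-J_j'$ is at most
\[
-\frac1{2M}\|v\|_\cK^2+c\|v\|_\cK\Big[\max_l\|\rho_l\|+\big(\iota+N^{-1}\big)\sqrt{\mathcal E}\Big].
\]
Maximizing over the value of $\|v\|_\cK$ proves the lemma.
\end{proof}

We can now state the main result.

\begin{mythm}\label{main}
Assume (A1)--(A5). There are $c,\delta>0$, depending only on $M$, such that the following hold for all $T<\infty$ and $1\le k\le\delta N$.

(i) Under $\gamma^*$, we have $\|x_j\|_*^2+\|u_j\|^2\le c\cD$ for every $j$.

(ii) The error satisfies
\[
\epsilon_{N,k}(\gamma^*)\le c\,\cD\Big(\frac1N+\frac{k^2}{N^2}\Big).
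\]

(iii) If $|\Xi(t)y|\le M|L(t)y|$ for all $t$ and $y$, then $\epsilon_{N,k}(\gamma^*)\le c\,\cD k^2/N^2$.

(iv) If $[A,C,C_0]$ and $[A+G,0,C_0+F_0]$ are also $M$-stable, then (ii) and (iii) hold for $\epsilon^{\rm ol}_{N,k}(\gamma^*)$ as well.
\end{mythm}
\begin{proof}
Take $\delta\le1/N_0$. Lemma \ref{loop} with $w=0$ gives (i), and so $\mathcal E\le c\cD$. Under $\gamma^*$ we have $\rho_j=-\Xi e$. Hence $\|\rho_j\|^2\le c\cD/N$ in general, and $\|\rho_j\|^2\le M^2\|Le\|^2\le c\cD/N^2$ in case (iii). By Lemma \ref{gap}, it remains to show that every deviation satisfies
\begin{equation}\label{influence}
\|\tilde z\|_*\le c\frac kN\|v\|_\cK .
\end{equation}

Suppose first that the others keep their rules. For $j\in\cK$, put $w_j=u_j'-\Lambda x_j'-\Xi m'-\theta$, so that $w_j=v_j-\Xi\tilde m$. Lemma \ref{loop} gives $\|\tilde z\|_*+\|\tilde m\|\le c\frac kN\|w\|_\cK$. For small $\delta$ this implies $\|w\|_\cK\le2\|v\|_\cK$, and (\ref{influence}) follows.

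Suppose next that the others keep their control processes, and assume the hypothesis of (iv). The differences then solve the system of Lemma \ref{loop} with zero data, with $\Lambda$ and $\Xi$ replaced by $0$, and with $w_j=\tilde u_j$. Estimates (\ref{zest}) and (\ref{xest}) hold for them without the terms $\cD$ and $\|e\|^2$. As before, they yield $\|\tilde z\|_*\le c\frac kN\|\tilde u\|_\cK$. Together with (\ref{tildex}), this gives (\ref{influence}) for small $\delta$.
\end{proof}

\begin{Remark}
After enlarging $M$, the hypothesis of (iii) holds whenever $G^\top G+F^\top F+F_0^\top F_0$ is uniformly positive definite. By Remark \ref{auto}(b), the hypothesis of (iv) is no restriction for fixed $T$. Thus the rates $1/N$ and $1/N^2$ also hold for the notion of deviation used in \cite{CSW}. If $M$ is fixed and $\cD=O(T)$, the Nash error per unit time is $O(1/N)$, however large $T$ is compared with $N$.
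\end{Remark}

\subsection{The infinite-horizon problem}

Let $T=\infty$. The coefficients may still depend on time. In the setting of \cite{CSW}, they are constant with $Q\ge0$ and $R>0$. There, (A4) and (A5) hold as soon as the algebraic Riccati equations have mean-square stabilizing solutions and (\ref{phi}) has a square integrable solution. Indeed, a stabilizing $P$ is then nonnegative, so $\Upsilon\ge R$.

\begin{mythm}\label{infinite}
Assume (A1)--(A5) with $T=\infty$. Then all conclusions of Theorem \ref{main} hold. If moreover $Q,R\ge M^{-1}I$, then every deviation from $\gamma^*$ by at most $\delta N$ agents, with finite cost for each of them, is admissible.
\end{mythm}
\begin{proof}
Lemmas \ref{lyap} and \ref{loop} and estimates (\ref{tildex}) and (\ref{influence}) do not use the terminal conditions. They hold on every interval $[0,T']$ with the same constants, and hence on $[0,\infty)$. For an admissible deviation $\|v\|_\cK<\infty$. So $\tilde z$ is square integrable, and the costs of the coalition are well defined.

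For $j\in\cK$, the function $\E(|\tilde x_j(t)|^2+|p_j(t)|^2)$ is integrable on $[0,\infty)$. It therefore tends to zero along some sequence $T'\to\infty$. In the proof of Lemma \ref{gap}, apply It\^o's formula on $[0,T']$ and pass to the limit along this sequence. The boundary terms vanish, and the rest of the argument is unchanged.

For the last assertion, finite costs make $\|\tilde u\|_\cK$ and $\|\tilde x-\Gamma\tilde z\|_\cK$ finite. On $[0,T']$, estimate (\ref{influence}) gives
\[
\|\tilde x\|_\cK\le\|\tilde x-\Gamma\tilde z\|_\cK+c\delta\big(\|\tilde u\|_\cK+\|\tilde x\|_\cK\big).
\]
Take $\delta$ small and let $T'\to\infty$.
\end{proof}

The original profile $\hat\gamma$ needs a third stability condition. It is the analogue of the Hurwitz condition of \cite{WZ}.

\begin{mypro}\label{old}
Assume (A1)--(A5), and consider the equation
\begin{equation}\label{fluct}
dX=(A_\Lambda+G)X\,dt+(C_{0\Lambda}+F_0)X\,dW_0 .
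\end{equation}

(a) If $[A_\Lambda+G,0,C_{0\Lambda}+F_0]$ is $M$-stable, then (i) and (ii) of Theorem \ref{main} hold for $\hat\gamma$ and all $T\le\infty$.

(b) Let $T=\infty$ and let the coefficients be constant, with $Q>0$, $R>0$, $I-\Gamma$ invertible and ${\rm Cov}(\xi_1)>0$. If some solution of (\ref{fluct}) with deterministic initial value has $\|X\|=\infty$, then $J_i(\hat\gamma)=\infty$ for all $i$ and $N$.
\end{mypro}
\begin{proof}
Put $m=\bar x$. The equation for $e=z-\bar x$ is then that of Lemma \ref{loop}, with homogeneous part (\ref{fluct}). Under the hypothesis of (a), that lemma remains true without the term $N\|Le\|^2$. The proofs of (i) and (ii) do not use this term.

For (b), the process $\E[e(t)\mid\xi_1,\dots,\xi_N,W_0]$ solves (\ref{fluct}). Its initial value is independent of $W_0$ and has positive definite covariance. Hence $\|e\|=\infty$, whereas $\|\bar x\|<\infty$ by Lemma \ref{lyap}. By exchangeability and Jensen's inequality, $J_i\ge\E\int_0^\infty|(I-\Gamma)z-\eta|_Q^2dt=\infty$.
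\end{proof}

\begin{example}\label{counter}
Let $n=d=1$, $B=Q=R=1$, $G=3/2$, $f=\eta=0$ and ${\rm Var}(\xi_1)>0$, and let all other matrix coefficients vanish. The stabilizing solutions are $P=1$, $\Pi=2$ and $\varphi=\psi=0$. Indeed $A-P=-1$, $A+G-\Pi=-1/2$ and $A-\Pi=-2$. So the hypotheses of \cite[Theorem 3.3]{CSW} hold.

However, $A_\Lambda+G=1/2$. By Proposition \ref{old}(b), every agent has infinite cost under $\hat\gamma$. The controls are not square integrable either, since $u^{(N)}=-z-\bar x$. In contrast, Theorem \ref{infinite} gives bounded costs under $\gamma^*$ and $\epsilon_{N,1}(\gamma^*)=O(N^{-2})$.
\end{example}

\section{Scalar examples}

Let $G\in[0,2)$ and $1\le T<\infty$, and consider
\begin{equation}\label{scalar}
\begin{gathered}
dx_i=(u_i+Gz)dt+dW_i+dW_0,\qquad x_i(0)=0,\\
J_i=\E\Big\{\int_0^T\big[(x_i+(3-2G)z)^2+u_i^2\big]dt+(x_i(T)+z(T))^2\Big\}.
\end{gathered}
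\end{equation}
Here $P=1$, $\Pi=2$, $\Lambda=\Xi=-1$, $\varphi=\psi=\theta=0$ and $d\bar x=(G-2)\bar x\,dt+dW_0$. Assumptions (A1)--(A5) hold with $M$ independent of $T$, and $\cD=2T$.

For any square integrable controls, define
\begin{gather*}
\pi^0(t)=(3-G)\int_t^T\ee^{t-s}z(s)ds+\ee^{t-T}z(T),\qquad \pi(t)=\E[\pi^0(t)\mid\mathcal F_t],\\
r_i=u_i+x_i+\pi,\qquad \hat r=\max_i\|r_i\|,\qquad g_i=u_i+x_i+\bar x .
\end{gather*}
Then
\begin{equation}\label{xg}
d(x_i-\bar x)=\big[-(x_i-\bar x)+g_i+G(z-\bar x)\big]dt+dW_i .
\end{equation}
Let $\mathcal C_i(h,\zeta)$ be the expression in braces in (\ref{scalar}), evaluated at $(x_i+h,u_i+\dot h,z+\zeta)$. Finally, put $\nu(t)=\frac1N\sum_{j=1}^N\int_0^t\ee^{(G-2)(t-s)}dW_j$, so that $c'T/N\le\|\nu\|^2\le\|\nu\|_*^2\le cT/N$.

\begin{mylem}\label{basic}
(a) Let $w$ be progressive and square integrable, and let $\dot h=-h+w$, $h(0)=0$. Then $\int_0^T(h^2+\dot h^2)dt+h(T)^2=\int_0^Tw^2dt$, and
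\[
\E\,\mathcal C_i(h,0)=J_i+\E\int_0^T(2r_iw+w^2)dt .
\]

(b) We have $\|z-\bar x-\nu\|_*+\|g_i+\nu\|\le c\hat r$ and $\|x_i\|_*\le c(\sqrt T+\hat r)$.
\end{mylem}
\begin{proof}
(a) The first identity follows by integrating $(h+\dot h)^2$. The process $x_i+\pi$ has drift $u_i+\pi-(3-2G)z$ and terminal value $x_i(T)+z(T)$. Integrating $(x_i+\pi)h$ by parts shows that the linear part of the cost increment is $2\E\int_0^Tr_iw\,dt$.

(b) Put $\phi=\pi-z$. The drift of $z$ is $(G-2)z-\phi+r^{(N)}$. The drift of $\phi$ is $2\phi-r^{(N)}$, and $\phi(T)=0$. Hence $\phi(t)=\E[\int_t^T\ee^{2(t-s)}r^{(N)}ds\mid\mathcal F_t]$ and $\|\phi\|\le\hat r$. The bound for $z-\bar x-\nu$ follows because $G<2$. The other two bounds follow from $g_i=r_i-\phi-(z-\bar x)$ and (\ref{xg}).
\end{proof}

\subsection{Optimality of the order}

\begin{mythm}\label{sharp}
Let $G=0$ in (\ref{scalar}). There are $c>0$ and $N_0$ such that, for $N\ge N_0$, $T\ge1$ and $1\le k\le N$, every decentralized profile with square integrable controls satisfies
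\[
\epsilon_{N,k}(\gamma)\ge c\,T\Big(\frac1N+\frac{k^2}{N^2}\Big).
\]
\end{mythm}
\begin{proof}
The closed-loop equation of agent $i$ involves only $(W_i,W_0)$. So $g_i$ is a function of these two noises, and no agent responds to a deviation. The terms of $\nu$ with $j\ne i$ are centered and independent of $(W_i,W_0)$. Hence $\|g_i+\nu\|^2\ge(1-1/N)\|\nu\|^2$. By Lemma \ref{basic}(b),
\[
\hat r^2\ge c'T/N,\qquad\max_i\|g_i\|\le c\hat r .
\]
Choose $i$ with $\|r_i\|=\hat r$, take $w=-r_i$ in Lemma \ref{basic}(a), and let agent $i$ add $\dot h$ to its control. Its cost becomes $\E\,\mathcal C_i(h,h/N)$. Thus, for large $N$,
\[
\epsilon_{N,1}\ge\hat r^2-\frac cN\hat r\big(\hat r+\sqrt T\big)\ge\frac{\hat r^2}2\ge\frac{c'T}{2N}.
\]

Next let $k$ agents add $\dot h$, where now $w=-a\frac kN\bar x$ with $a>0$. Member $j$ has cost $\E\,\mathcal C_j(h,\frac kNh)$, which is at most
\[
\E\,\mathcal C_j(h,0)+\frac{2k}N\E\Big\{\int_0^T3h(x_j+3z)dt+h(T)\big(x_j(T)+z(T)\big)\Big\}+c\|w\|^2 .
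\]
Since $h$ is $\mathcal F^0$-adapted, we may replace $x_j$ and $z$ by their conditional expectations given $W_0$. By (\ref{xg}), these differ from $\bar x$ by at most $c\hat r$ in the norm $\|\cdot\|_*$. The covariance $\E[\bar x(s)\bar x(t)]$ is nonnegative, and it is bounded below by a positive constant for $\frac12\le s\le t\le s+1$. Hence $\E[h(T)\bar x(T)]\le0$ and $\E\int_0^Th\bar x\,dt\le-c'aTk/N$. Altogether,
\[
-\epsilon_{N,k}\le c\hat r\|w\|+c\|w\|^2-c'aT\frac{k^2}{N^2}\le\hat r^2+(ca^2-c'a)T\frac{k^2}{N^2}.
\]
Fix a small $a$ and use $\hat r^2\le2\epsilon_{N,k}$. This gives $\epsilon_{N,k}\ge cTk^2/N^2$.
\end{proof}

\subsection{Strategies that ignore the individual noise}

From now on $G\in(1,2)$ and $\lambda=G-1>0$. Theorem \ref{main}(iii) gives
\[
\epsilon_{N,1}(\gamma^*)\le cT/N^2\qquad\text{for all }T\ge1\text{ and all }N\ge1/\delta .
\]
An {\it own-state profile} has the form $u_i(t)=\gamma_i(t,x_i,W_0)$. Each $\gamma_i$ is a progressive functional of the two paths, is Lipschitz in $x_i$ for the supremum norm, and satisfies $\|\gamma_i(\cdot,0,W_0)\|<\infty$. The functionals and their Lipschitz constants may depend on $i$, $N$ and $T$ in any way. For $b\ge1$, let $\mathscr S(b)$ be the set of own-state profiles with
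\[
\E\Big(\int_0^T(x_i^2+u_i^2)dt+x_i(T)^2\Big)^2\le(bT)^2,\qquad i=1,\dots,N .
\]

We first show that a small Nash error forces $\hat r$ to be small, however sensitively the other agents react.

\begin{mylem}\label{reaction}
If $\gamma\in\mathscr S(b)$, $N\ge3$ and $1\le T\le N/\log^4N$, then
\[
\hat r^2\le\epsilon_{N,1}(\gamma)+cb^2T(\log N)^{-4/3}.
\]
\end{mylem}
\begin{proof}
Write $|\cdot|_2$ for the norm of $L^2(\Omega)$. By Young's convolution inequality, $Y=\int_0^T(\pi^0)^2dt$ satisfies $|Y|_2\le cbT$. For $l>0$, the process $a=\min(\pi^2,l)$ is adapted and $a(s)\le\E[\pi^0(s)^2\mid\mathcal F_s]$. Hence
\[
\E\Big(\int_0^Ta\,dt\Big)^2=2\E\int_0^Ta(t)\int_t^Ta(s)\,ds\,dt\le2\E\Big[Y\int_0^Ta\,dt\Big].
\]
Letting $l\to\infty$ gives $|\int_0^T\pi^2dt|_2\le2|Y|_2$. So $X=\int_0^Tr_i^2dt$ satisfies $|X|_2\le cbT$.

Put $\ell=T(\log N)^{4/3}$ and $w_0(t)=-r_i(t)\mathbf 1\{\int_0^tr_i^2ds\le\ell\}$. For $\varepsilon>0$, let $w(t)=w_0(t-\varepsilon)$, with $w=0$ on $[0,\varepsilon)$, and let $h$ be as in Lemma \ref{basic}(a). Then $\int_0^Tw^2dt\le\min(X,\ell)$.

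Regard all these processes as functionals of $W=(W_0,\dots,W_N)$. Because of the delay, the equations
\[
W_0^*=W_0,\qquad W_j^*=W_j+\frac GN\int_0^\cdot h[W^*]\,ds\quad(1\le j\le N)
\]
can be solved successively on intervals of length $\varepsilon$, and $W^*$ is $\mathcal F$-adapted. By Girsanov's theorem, the law of $W^*$ has the density
\[
Z=\exp\Big(\frac GN\sum_{j=1}^N\int_0^Th\,dW_j-\frac{G^2}{2N}\int_0^Th^2dt\Big)
\]
with respect to the law of $W$. Moreover $|Z-1|_2^2\le\ee^{G^2\ell/N}-1\le c\ell/N$.

Let agent $i$ use the control $(u_i+\dot h)[W^*]$. The processes $x_i'=(x_i+h)[W^*]$ and $x_j'=x_j[W^*]$, $j\ne i$, have average $(z+h/N)[W^*]$. They solve the state equations driven by $W$, with the other agents following their rules. By uniqueness, they are the states after the deviation. So the new cost is $\E[Z\,\mathcal C_i(h,h/N)]$. Since $|\mathcal C_i(h,h/N)|_2\le cbT$, the deviation is admissible, and its cost is at most
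\[
J_i+\E\int_0^T(2r_iw+w^2)dt+cbT\big(N^{-1}+\sqrt{\ell/N}\big).
\]
As $\varepsilon\to0$, the middle term tends to $-\E\min(X,\ell)$, which is at most $-\|r_i\|^2+|X|_2^2/\ell$. Finally $\sqrt{\ell/N}\le(\log N)^{-4/3}$, and the lemma follows.
\end{proof}

Next we show that an own-state profile cannot keep both $z-\bar x$ and the $g_j$ small for a time longer than $c\log N$. The proof uses the sign-symmetry bound for self-normalized sums, which goes back to Efron \cite{Efr}.

\begin{mylem}\label{block}
There are $c,c'>0$ with the following property. For $N\ge2$, every own-state profile and every interval $I\subset[0,T]$ of length $\tau=c\log N$ satisfy
\[
\E\int_I\Big[(z-\bar x)^2+\frac1N\sum_jg_j^2\Big]dt\ge c' .
\]
\end{mylem}
\begin{proof}
Measure time from the left end of $I$. Take a second copy $(x_j')$ of the system, with the same $W_0$, the same past before time $0$, and independent individual noise increments afterwards. Put $y_j=g_j-g_j'$ and
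\begin{gather*}
\Delta=\sqrt{\tfrac N2}\,(z-z'),\qquad\omega=\frac1{\sqrt{2N}}\sum_jy_j,\qquad\beta=\frac1{\sqrt{2N}}\sum_j(W_j-W_j'),\\
V(t)=\int_0^t\Delta^2ds,\qquad U=\frac1{2N}\sum_j\int_0^\tau y_j^2ds,\qquad\mathcal S(t)=\frac{\int_0^t(\sum_jy_j)^2ds}{\sum_j\int_0^ty_j^2ds},
\end{gather*}
with $0/0=0$. Then $\beta$ is a Brownian motion, $\Delta(0)=0$, and
\[
d\Delta=(\lambda\Delta+\omega)dt+d\beta,\qquad\int_0^t\omega^2ds\le U\mathcal S(t).
\]

{\it Step 1: a bound for $\mathcal S$.} Let $\mathbb Q$ have the density process $\exp(-G\int_0^t\Delta\,d\beta-\frac{G^2}2V(t))$. This change of measure replaces both $Gz$ and $Gz'$ by $G(z+z')/2$ in the state equations. The new system is again Lipschitz and does not explode. Stopping $V$ at large levels therefore shows that the density is a true martingale.

By uniqueness in law, the $\mathbb Q$-law of the system is invariant under exchanging $x_j$ and $x_j'$ for any set of indices. Such an exchange changes the sign of the corresponding $y_j$. For independent fair signs $\varepsilon_j$, numbers $a_j$ with $\sum_ja_j^2=1$, and an independent standard normal $\mathcal N$,
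\[
\E\exp\Big(\frac14\Big(\sum_j\varepsilon_ja_j\Big)^2\Big)=\E\exp\Big(\frac{\mathcal N}{\sqrt2}\sum_j\varepsilon_ja_j\Big)\le\E\,\ee^{\mathcal N^2/4}=\sqrt2 .
\]
Now $\mathcal S(t)$ is a time average of $(\sum_jy_j)^2/\sum_jy_j^2$, with weights that do not depend on the signs. So Jensen's inequality gives $\E_{\mathbb Q}\,\ee^{\mathcal S(t)/4}\le\sqrt2$. We also have $\E\exp(G\int_0^t\Delta\,d\beta-\frac{G^2}2V(t))\le1$. By the Cauchy--Schwarz inequality,
\[
\E\exp\big(\mathcal S(t)/8-G^2V(t)/2\big)\le2^{1/4}.
\]
Let $\Theta(t)$ be the positive part of this exponent. Then $\mathcal S\le16V+8\Theta$ and $\E\,\Theta(t)\le2$.

{\it Step 2: growth of $V$.} Put $t_0=4\lambda^{-1}\log4$. By the exponential martingale inequality, with probability at least $3/4$ we have $2\int_0^t\Delta\,d\beta\ge-\frac\lambda2V(t)-t_0$ for all $t\le\tau$. On this event, It\^o's formula and Young's inequality give
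\[
\dot V=\Delta^2=2\lambda V+2\int_0^t\Delta\omega\,ds+2\int_0^t\Delta\,d\beta+t\ge\lambda V+t-t_0-\frac{2U}\lambda(16V+8\Theta).
\]
Put $a=\frac12\int_{t_0}^{t_0+1}\ee^{-\lambda t/2}(t-t_0)dt<1$ and $\delta_1=\lambda^2a/256$. If also $U\le\delta_1$, then
\begin{equation}\label{growth}
\dot V\ge\frac\lambda2V+t-t_0-\frac{16\delta_1}\lambda\Theta .
\end{equation}
By Markov's inequality, $\frac{16\delta_1}\lambda\int_0^\tau\ee^{-\lambda t/2}\Theta\,dt\le a$ with probability at least $3/4$.

Choose $c$ so large that $\tau\ge t_0+1$ and $a\ee^{\lambda\tau/2}\ge N$. When both events occur and $U\le\delta_1$, integrating (\ref{growth}) over $[t_0,\tau]$ gives $V(\tau)\ge a\ee^{\lambda\tau/2}\ge N$. Hence $U+V(\tau)/N\ge\delta_1$ with probability at least $1/2$. The two copies have the same law and the same $\bar x$, so $\E[U+V(\tau)/N]$ is at most twice the quantity in the lemma. We may take $c'=\delta_1/4$.
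\end{proof}

\begin{mythm}\label{barrier}
Let $G\in(1,2)$ in (\ref{scalar}). There are $c_1,c_2,c_3>0$ and $b_0\ge1$, depending only on $G$, such that for $b\ge b_0$, $N\ge N_0(b,G)$ and $c_3\log N\le T\le N/\log^4N$,
\[
c_1\frac T{\log N}\le\inf_{\gamma\in\mathscr S(b)}\epsilon_{N,1}(\gamma)\le c_2\frac T{\log N}.
\]
\end{mythm}
\begin{proof}
{\it Lower bound.} Sum Lemma \ref{block} over disjoint intervals and use Lemma \ref{basic}(b). This gives $c'T/\log N\le c(\hat r^2+T/N)$. Now apply Lemma \ref{reaction}.

{\it Upper bound.} We use a periodic deadbeat correction, in the spirit of \cite{KPT}. Put $\tau=\log N/(4\lambda)$, and take $N$ so large that $\tau\ge1$. Let $u_i=-x_i-\bar x+g_i$, where
\[
g_i(t)=-\frac\lambda{1-\ee^{-\lambda}}\,(x_i-\bar x)(l\tau)\qquad\text{for }t\in[l\tau,l\tau+1),\quad l=0,1,\dots,
\]
and $g_i=0$ at other times. Suppose that one agent adds a process $w$ to this rule. For $t\in[l\tau,(l+1)\tau]$, the process $e=z-\bar x$ satisfies
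\begin{equation}\label{deadbeat}
e(t)=\chi(t-l\tau)e(l\tau)+\frac1N\int_{l\tau}^t\ee^{\lambda(t-s)}\Big(w\,ds+\sum_{j=1}^NdW_j\Big),
\end{equation}
where $\chi(t)=(1-\ee^{-\lambda(1-t)})^+/(1-\ee^{-\lambda})$. Note that $0\le\chi\le1$ and $\chi(\tau)=0$.

Take first $w=0$. Then (\ref{deadbeat}) gives $\E\,e(t)^2\le c\,\ee^{2\lambda\tau}/N=cN^{-1/2}$. In (\ref{xg}), the value $(x_i-\bar x)(l\tau)$ is propagated to time $l\tau+t$, $t\le\tau$, by a factor of size at most $c\,\ee^{-t}$. For large $N$ this is at most $1/2$ at $t=\tau$. So $x_i(t)$ and $u_i(t)$ are centered Gaussian variables with bounded variances. The profile therefore belongs to $\mathscr S(b_0)$ for some $b_0$, and $\mathcal E\le cT$ in Lemma \ref{gap}. Moreover $\rho_i=g_i+e$, and so $\|\rho_i\|^2\le cT/\log N$.

Any deviation of agent $i$ is described by some $w$. By (\ref{deadbeat}),
\[
|\tilde z(t)|\le N^{-3/4}\int_{(t-2\tau)^+}^t|w|\,ds,\qquad\text{and hence}\qquad\|\tilde z\|_*\le cN^{-1/2}\|w\| .
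\]
We have $w=v_i-\tilde g_i$ and $\tilde x_i(t)=\int_0^t\ee^{s-t}(v_i+G\tilde z)ds$. Therefore
\[
\|\tilde g_i\|^2\le c\sum_{l\tau\le T}\E\int_0^{l\tau}\ee^{s-l\tau}(v_i+G\tilde z)^2ds\le c\big(\|v_i\|^2+\|\tilde z\|^2\big).
\]
For large $N$ it follows that $\|\tilde z\|_*\le cN^{-1/2}\|v_i\|$. Lemma \ref{gap} now gives the upper bound.
\end{proof}

\section{Conclusions}

For the LQ-MFG of \cite{CSW}, we replaced the mean field process by an observer built from each agent's own information. When the two Riccati equations have bounded, nondegenerate and stabilizing solutions, the error against coalitions of size $k\le\delta N$ is at most $c\cD(1/N+k^2/N^2)$ on every horizon, finite or infinite. This order cannot be improved in general.

The construction uses exact observation of the individual noise, and Theorem \ref{barrier} shows what can be lost without it. We have not determined the least error when this noise is observed imperfectly, nor whether the moment bound in Theorem \ref{barrier} can be removed.

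\end{document}
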